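\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\PQT}{\mathit{PQT}}
\newcommand{\CQ}{\mathit{CQ}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{A SHORT PROOF OF THE DILATION TWO EMBEDDING OF THE PARTICULAR SUB-QUADTREE INTO CROSSED CUBES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graph embedding describes how one interconnection network can simulate another. Selmi, Zerarka and Cheriet gave a one-by-one (injective) embedding with dilation two of the particular sub-quadtree, which is the complete ternary tree with $n$ levels, into a crossed cube. Their cube has the least possible dimension for $n\le 8$, and dimension $2n-4$ for $n>8$. This paper gives a short, self-contained proof of their theorem, using one distance lemma and one placement of thirteen vertices. For every $n\ge2$ the proof gives dimension $\lceil (5n-4)/3\rceil$, which equals their dimension for $n\le10$ and is smaller for $n\ge11$.
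\end{abstract}

\end{frontmatter}

\section{Introduction}

The topology of a parallel machine is judged partly by the other topologies that it can simulate with little delay and few idle processors.

Quadtrees are a standard structure for images and spatial data. If every internal vertex loses one of its four children, together with the descendants of that child, a complete ternary tree remains. It is called the particular sub-quadtree in \cite{SZC}. Embeddings of this tree into the ordinary hypercube were studied by Gupta, Nelson and Wang \cite{GNW} and by Choudum and Raman \cite{CR}.

The crossed cube was introduced by Efe \cite{Efe}. It has the order and the degree of the hypercube, but only about half its diameter. Kulasinghe and Bettayeb \cite{KB} embedded binary trees into it. Selmi, Zerarka and Cheriet \cite[Theorems 1 and 2]{SZC} embedded the particular sub-quadtree into it with dilation two. Their basic rule, which we keep, spends two dimensions on each level of the tree. The difficulty is to save one dimension at five levels and a second one at eight levels. They do this with several families of vertex and edge rules, which are followed through the subtrees case by case.

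This paper obtains both savings from one rule, which adds three levels and five dimensions. The general idea of fitting a power of three just below a power of two, here $27<32$, is familiar from the hypercube setting \cite{GNW}. What shortens the proof is to set aside the last two bits of each label. The thirteen top vertices of the tree then fit into four of the $32$ subcubes, and the $27$ subtrees below them are attached using the fact that the crossed cube of dimension three has diameter two. This fact is a case of Efe's diameter formula \cite{Efe}. We prove it again, so the argument depends on no earlier result.

Section 2 gives the definitions. Section 3 fixes the dimension, constructs the vertex embedding and bounds its dilation. Section 4 concludes.

\section{PRELIMINARIES}

\subsection{Definition 01 \cite{SZC}}

The particular sub-quadtree $\PQT_1$ is a single vertex. The tree $\PQT_{n+1}$ consists of a root joined to the roots of three copies of $\PQT_n$. Thus $\PQT_n$ has $n$ levels and $(3^n-1)/2$ vertices.

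\subsection{Definition 02 \cite{Efe}}

Each two-bit string $x$ is \emph{pair-related} to one string $x^*$:
\[
00^*=00,\quad 10^*=10,\quad 01^*=11,\quad 11^*=01.
\]
The vertices of the crossed cube $\CQ_m$ are the binary strings $u=u_{m-1}\dots u_0$. The vertex $u$ has one neighbor for each $i$ with $0\le i<m$. It is obtained by flipping $u_i$ and applying $*$ to every pair $u_{2j+1}u_{2j}$ with $2j+1<i$.

This is the usual recursive definition written out: the edges with $i<m-1$ form two copies of $\CQ_{m-1}$, and those with $i=m-1$ join them. The graph $\CQ_0$ has one vertex, the empty string. The graph $\CQ_2$ is a $4$-cycle in which opposite vertices are complementary strings.

\subsection{Definition 03}

A \emph{one-by-one embedding} of a graph $G$ into a connected graph $H$ is an injective map $f:V(G)\to V(H)$. Each edge $tt'$ of $G$ is routed along a shortest path from $f(t)$ to $f(t')$. Different edges receive different paths, since the paths have different pairs of ends. The \emph{dilation} is the greatest length of these paths.

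\subsection{Notations}

We write $\sim$ for adjacency, $\dist$ for distance, $uv$ for the concatenation of two strings and $0^k$ for a string of $k$ zeros. Three properties are immediate from Definition 02. In them, $w$ is any binary string and $x$ is any two-bit string.
\begin{itemize}
\item[(A)] If $u\sim v$, then $wu\sim wv$.
\item[(B)] If $u\sim v$, then $ux\sim vx^*$.
\item[(C)] Flipping a bit that is followed only by zeros gives a neighbor: $w\,0\,0^k\sim w\,1\,0^k$ for $k\ge0$.
\end{itemize}

We write a vertex of $\CQ_{d+2}$ as $ux$, where $x$ has two bits. We call $u$ its \emph{column} and $x$ its \emph{layer}. Columns are vertices of $\CQ_d$, and distances between columns are measured in $\CQ_d$.

\section{DILATION TWO EMBEDDING OF THE PARTICULAR SUB-QUADTREE INTO CROSSED CUBES}

We choose the dimension, then place the vertices, and then check the edges.

\subsection{Dimension of $\CQ_m$}\label{sec:dim}

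The case $n=1$ is trivial. For $n\ge2$ put
\[
m(n)=\lceil (5n-4)/3\rceil .
\]
Equivalently, $m(2)=2$, $m(3)=4$, $m(4)=6$ and $m(n+3)=m(n)+5$. This compares with the dimension in \cite{SZC} as follows.
\begin{itemize}
\item For $n\le8$, that paper uses the binary logarithm of the number of vertices, rounded up as in its tables. By Table~\ref{tab:dim}, this is $m(n)$.
\item For $n>8$, it uses $2(n-8)+12=2n-4$. This equals $m(n)$ for $n=9,10$. It exceeds $m(n)$ for $n\ge11$, because then $5n-4\le3(2n-5)$.
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Vertices & 4 & 13 & 40 & 121 & 364 & 1093 & 3280\\ \hline
$m(n)$ & 2 & 4 & 6 & 7 & 9 & 11 & 12\\ \hline
\end{tabular}
\caption{Order of $\PQT_n$ and dimension of its host.}
\label{tab:dim}
\end{table}

\subsection{One-by-one vertex embedding}

We define maps $f_n$ from $\PQT_n$ to $\CQ_{m(n)}$, each of which puts the root in the all-zero column. The map $f_2$ is any bijection onto the four vertices of $\CQ_2$.

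Suppose that $f_n$ is defined, and let $d=m(n)-2$ be the length of its columns. In a larger crossed cube, call a column of the form $w0^d$ a \emph{corner}. Let $t$ be a tree vertex that has already been placed in this cube. To \emph{graft} a subtree of $t$ at the corner $w0^d$, take a copy of $\PQT_n$ rooted at a child of $t$, and:
\begin{itemize}
\item map it by $f_n$ and prefix $w$ to all its columns, so that its root lies in column $w0^d$;
\item apply one permutation of the four layers to the whole copy, so that its root lies in the layer of $t$.
\end{itemize}
Rule 1 below gives $f_3$ and $f_4$. Rule 2 gives all the later maps.

\medskip
\noindent\textbf{Rule 1: one more level, two more dimensions.}
Put the root of $\PQT_{n+1}$ in column $00\,0^d$ and layer $00$. Graft its three subtrees at $01\,0^d$, $10\,0^d$ and $11\,0^d$. This is the basic rule of \cite{SZC}.

\medskip
\noindent\textbf{Rule 2: three more levels, five more dimensions.}
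There are now $32$ corners. For a two-bit string $p=p_1p_0$ and a three-bit string $z$, write
\[
[p,z]=
\begin{cases}
p_1\,p_0\,z\,0^d & \text{if $d$ is even},\\
p_1\,z\,p_0\,0^d & \text{if $d$ is odd}.
\end{cases}
\]
In both cases $z$ is followed by an even number of bits. The corners fall into four \emph{groups} of eight, one for each $p$. In each group we single out
\[
h_p=[p,000]\qquad\text{and}\qquad s_p=[p,001].
\]

Let $r$ be the root of $\PQT_{n+3}$, let $a,b,c$ be its children, and let $a_i,b_i,c_i$ ($i=1,2,3$) be their respective children. Place these thirteen vertices as in Table~\ref{tab:top}.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Column & $h_{01}$ & $h_{00}$ & $h_{10}$ & $h_{11}$\\ \hline\hline
Layer $00$ & $a$ & $r$ & $b$ & $c$\\ \hline
Layer $01$ & $a_1$ & $a_3$ & $b_1$ & $c_1$\\ \hline
Layer $10$ & $a_2$ & $b_3$ & $b_2$ & $c_2$\\ \hline
Layer $11$ & & & $c_3$ & \\ \hline
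\end{tabular}
\caption{The first three levels of $\PQT_{n+3}$.}
\label{tab:top}
\end{table}

Apart from $c_3$, each column $h_p$ holds exactly two grandchildren of $r$. Graft their six subtrees, in any order, at the six corners of group $p$ other than $h_p$ and $s_p$. Graft the three subtrees of $c_3$ at $s_{00}$, $s_{10}$ and $s_{11}$.

\medskip
\noindent\textbf{Lemma 1.} For every $n\ge2$, the map $f_n$ is injective.

\noindent\textbf{Proof.} The map $f_2$ is injective, and each rule preserves injectivity. Indeed, a copy grafted at $w0^d$ is mapped injectively into the columns with prefix $w$, and different copies use different corners. The remaining vertices have distinct positions, in corners at which nothing is grafted. \hfill$\square$

\subsection{Dilation two edge embedding}

Call two vertices $ux$ and $vy$ of $\CQ_{d+2}$ \emph{close} if
\begin{itemize}
\item $\dist(u,v)\le1$, or
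\item $\dist(u,v)\le2$ and $x=y$.
\end{itemize}

\noindent\textbf{Lemma 2.} Close vertices are at distance at most two. In particular, any two vertices of $\CQ_3$ are at distance at most two.

\noindent\textbf{Proof.} If $u=v$, the two vertices lie on a $4$-cycle by (A). If $u\sim w\sim v$ and $x=y$, then $ux\sim wx^*\sim vx$ by (B).

It remains to treat $u\sim v$. By (B), we have $ux\sim vx^*$ and $uy^*\sim vy$. One of these edges, with at most one step inside a column, joins $ux$ to $vy$, unless $y$ is the complement of $x^*$ and $y^*$ is the complement of $x$. Suppose that both hold. Since $*$ preserves the last bit, $x$ and $y$ end in different bits. By symmetry, let $x$ end in $0$ and $y$ in $1$. Then $x^*=x$, so both $y$ and $y^*$ are the complement of $x$. This is impossible, because $y^*\ne y$.

For the last statement take $d=1$. The two columns are adjacent, so all vertices are close. \hfill$\square$

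\medskip
\noindent\textbf{Theorem 1.} For every $n\ge2$ and every $m\ge\lceil(5n-4)/3\rceil$, the tree $\PQT_n$ has a one-by-one embedding into $\CQ_m$ with dilation at most two.

\noindent\textbf{Proof.} By (A), we may assume that $m=m(n)$. By Lemmas 1 and 2, it suffices to show that $f_n$ sends the ends of every edge to close vertices. We use induction on $n$.

\smallskip
\noindent\textbf{Base.} For $n=2$, all vertices lie in one column.

\smallskip
\noindent\textbf{Induction step.} Closeness is preserved by adding a common prefix, by (A), and by permuting the layers. So the edges inside each grafted copy have close ends. The root of a grafted copy lies in the layer of its parent. The edge between them therefore has close ends if their columns are at distance at most two.

In Rule 1 this holds because, by (C),
\[
01\,0^d\sim 00\,0^d\sim 10\,0^d\sim 11\,0^d .
\]

In Rule 2, property (C) gives
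\[
h_{01}\sim h_{00}\sim h_{10}\sim h_{11}
\qquad\text{and}\qquad h_p\sim s_p .
\]
Three kinds of edges remain.
\begin{itemize}
\item \emph{Edges within Table~\ref{tab:top}.} The ends of $rc$ lie in the same layer, two columns apart. The ends of every other edge lie in equal or adjacent columns.
\item \emph{Edges from $c_3$ to its children.} The column $h_{10}$ of $c_3$ is equal or adjacent to each of $h_{00},h_{10},h_{11}$. Hence it is within distance two of $s_{00},s_{10},s_{11}$.
\item \emph{Edges from the other grandchildren to their children.} Here the two columns belong to one group. In $[p,z]$, the bits after $z$ split into pairs equal to $00$ or $10$, and $*$ fixes these pairs. By (B) and (A), the map $z\mapsto[p,z]$ therefore sends edges of $\CQ_3$ to edges. By Lemma 2, any two corners of the group are within distance two.
\end{itemize}
Thus every edge has close ends. \hfill$\square$

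\medskip
By Section~\ref{sec:dim}, Theorem 1 contains the vertex and edge embedding theorems of \cite{SZC}, with the dimensions stated there.

\section{Conclusion}

We have embedded $\PQT_n$ one-by-one into the crossed cube of dimension $\lceil(5n-4)/3\rceil$ with dilation at most two, for every $n\ge2$. The two critical cases of \cite{SZC}, namely $\PQT_5$ into $\CQ_7$ and $\PQT_8$ into $\CQ_{12}$, follow by applying Rule 2 once and twice to $\PQT_2$. Each further application saves another dimension.

We do not claim that this dimension is the least possible for all $n$. The first case that the construction leaves undecided is $n=10$, where it uses dimension $16$ and the number of vertices would allow $15$.

\begin{thebibliography}{9}

\bibitem{SZC}
A.~T.~E. Selmi, M.~F. Zerarka, A.~Cheriet,
Dilation two embedding one-by-one particular sub-quadtree into M-dimentional crossed cubes,
arXiv:2208.11172 (2022).

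\bibitem{GNW}
A.~K. Gupta, D.~Nelson, H.~Wang,
Efficient embeddings of ternary trees into hypercubes,
Journal of Parallel and Distributed Computing 63 (2003) 619--629.

\bibitem{CR}
S.~A. Choudum, I.~Raman,
Embedding complete ternary tree in hypercubes using AVL trees,
Report PNA-E0812, CWI, Amsterdam, 2008.

\bibitem{Efe}
K.~Efe,
The crossed cube architecture for parallel computation,
IEEE Transactions on Parallel and Distributed Systems 3 (1992) 513--524.

\bibitem{KB}
P.~Kulasinghe, S.~Bettayeb,
Embedding binary trees into crossed cubes,
IEEE Transactions on Computers 44 (1995) 923--929.

\end{thebibliography}

\end{document}
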